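# Learning Posterior Means and Variances of Bounded Structural Parameters without Continuity or a Variance Floor

Claude

*Autonomous unpublished manuscript*

**Abstract**

The neural net estimator (NNE) of Wei and Jiang learns parameter estimates and their variances by minimizing a Gaussian cross-entropy loss on simulated datasets. Its known convergence to the posterior mean and variance requires exact minimization, compactly supported data moments, a continuous posterior mean and variance, and a positive lower bound on the variance. This paper removes these conditions. We first show that, with the usual log-variance output, NNE can be inconsistent when the posterior variance vanishes at some moment values. We then change the map from the net's outputs to the mean and variance. With this output layer and a suitably growing shallow logistic net, the mean squared error relative to the posterior mean and variance tends to zero almost surely, for every model with a bounded parameter space. After the loss is extended to all outputs, the same holds for every stationary point of a net that keeps a growing number of random hidden units, and for the average over one pass of stochastic gradient descent. The full-covariance version holds if the posterior covariance of all parameters but the last is nonsingular almost everywhere.

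**Keywords**: structural estimation, neural networks, universal consistency, cross-entropy loss, stochastic gradient descent.

# 1 Introduction

Many structural models are much easier to simulate than to estimate. Wei and Jiang (2021) exploit this by training a neural net on simulated pairs of parameters $\theta$ and data moments $m$. Under a Gaussian cross-entropy loss, their neural net estimator (NNE) reports a point estimate together with its variance. Their Proposition 2 shows that these converge in probability to $\mathbb E(\theta|m)$ and $\mathrm{Var}(\theta|m)$ as the number $L$ of simulated datasets grows.

Apart from a compact parameter space, the conditions of that proposition are hard to check. They ask for compactly supported moments, a continuous posterior mean and variance, and a variance bounded away from zero. The last condition can fail for simple reasons: a binary model indicator has zero posterior variance at any moment value that only one of the two models can produce. The proposition also concerns a global minimizer of a nonconvex loss, which training algorithms need not find.

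This paper shows that a bounded parameter space is enough, provided that the outputs of the net are read in a different way. Some change is needed. We give a three-point model in which the usual log-variance output converges to a variance of $1/5$ where the truth is $1/4$. The loss offers an unlimited reward for reducing the reported variance wherever the parameter is known exactly, and the net gives up accuracy elsewhere to collect it.

Our output layer reports the mean as a ratio of two outputs. It reports a precision that eventually grows only logarithmically in the denominator. With the loss, the class of nets and the growth rates of Wei and Jiang, the resulting NNE converges almost surely to the posterior mean and variance for every distribution of $(\theta,m)$ with bounded $\theta$. This includes distributions for which the infimum of the expected loss is $-\infty$, so that arguments based on excess loss do not apply.

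The proof uses only first-order conditions. After an extension of the loss to all outputs, it therefore also covers stationary points of nets that keep some random hidden units, and one averaged pass of stochastic gradient descent (SGD). For the full-covariance loss, we replace the uniform eigenvalue bound by nonsingularity, almost everywhere, of the covariance of all parameters but the last. The whole covariance matrix can be learned without that condition by applying the diagonal loss to pairwise averages of the parameters.

This paper is related to work on the universal consistency of neural nets. Lugosi and Zeger (1995) establish it for least squares. Drews and Kohler (2022) and Ji et al. (2021) obtain it for gradient descent under the squared and logistic losses. In particular, two separate least-squares nets can already learn the first two posterior moments without regularity conditions. Our contribution concerns the Gaussian loss, which NNE uses and which, unlike those losses, is unbounded below. Its practical difficulties have led to modified objectives (Seitzer et al., 2022; Stirn et al., 2023) and to the use of natural parameters (Immer et al., 2023). We know of no earlier consistency theorem for nets trained with this loss that allows the variance to vanish with positive probability.

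The paper also joins the theory of simulation-trained estimators. The closest result on training is by McNamara et al. (2024). They prove global convergence of the population gradient flow for exponential-family losses in the infinite-width limit, assuming that the loss has a minimizer in a kernel space. We treat finite nets and finite training sets, and a population minimizer need not exist. Frazier et al. (2024), Rödder et al. (2025), Jiang et al. (2026) and Li and Tang (2026) study concentration, risk and efficiency under further conditions on the model or the learned posterior. Those results address different questions and are not superseded by ours.

## 2 Learning parameters from data

We first set up the estimator. We then treat means and variances, and finally covariances. The proofs are in the appendix.

### 2.1 Structural model estimation

Fix the data size and the observed covariates. A prior on $\Theta\subset\mathbb R^p$ and a structural model determine a joint distribution $P$ of the parameter $\theta$ and the moments $m\in\mathbb R^r$. The training pairs $(\theta^{(\ell)},m^{(\ell)})$, $\ell=1,\dots,L$, are independent draws from $P$.

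Throughout, $\Theta$ is bounded and is rescaled to lie in $[-\frac12,\frac12]^p$. If $m$ does not already lie in $\mathcal M=[-1,1]^r$, we apply $\tanh$ to each coordinate, which leaves the posterior unchanged. Otherwise $P$ is arbitrary. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, and $\|f\|^2=\int|f(m)|^2dP(m)$.

Let $\psi$ be the logistic function and $\tilde m=(1,m')'$. Following Wei and Jiang, $\mathcal F_L$ is the class of nets $\gamma:\mathcal M\to\mathbb R^N$ of the form

$$\gamma(m)=v_0+\sum_{j=1}^{q_L}v_j\psi(w_j'\tilde m),\qquad \max_{i\le N}\sum_{j=0}^{q_L}|v_{ji}|\le b_L,\qquad \sum_{j=1}^{q_L}|w_j|_1\le q_Lb_L. \tag{1}$$

We call the $v_j$ output weights and the $w_j$ hidden weights. An *output layer* is a fixed map that turns $\gamma(m)$ into $f(m)=(\mu(m),V(m))$. The training loss is

$$L^{-1}\sum_{\ell=1}^L\Big[\log\det V^{(\ell)}+(\theta^{(\ell)}-\mu^{(\ell)})'(V^{(\ell)})^{-1}(\theta^{(\ell)}-\mu^{(\ell)})\Big], \tag{2}$$

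where $(\mu^{(\ell)},V^{(\ell)})=f(m^{(\ell)})$.

### 2.2 Learning parameter values and accuracy

Here $V$ is diagonal and the target is $f^*=[\mathbb E(\theta|m),\mathrm{Var}(\theta|m)]$. We start with the log-variance layer suggested by Wei and Jiang (2025). The net outputs $(\mu_k,\zeta_k)$ for each $k$, and $V_{kk}=e^{\zeta_k}$.

**Proposition 1.** *Let $\widehat f_L$ minimize (2) over $\mathcal F_L$ with the log-variance layer. After training, truncate each $\mu_k$ to $[-1,1]$ and each $V_{kk}$ to $[0,1]$.*

*(a) Suppose: (i) $\Theta$ is bounded; (ii) $\mathbb E\log\mathrm{Var}(\theta_k|m)>-\infty$ for each $k$; (iii) $q_L,b_L\to\infty$ and $b_L^2e^{b_L}\sqrt{q_L\log L/L}\to0$. Then $\|\widehat f_L-f^*\|\to0$ almost surely.*

*(b) Let $\theta$ be uniform on $\{-\frac12,0,\frac12\}$. Let $m=0$ if $\theta\ne0$, and let $m=\pm1$ with equal probability if $\theta=0$. Suppose $q_L\ge2$, $b_L\to\infty$ and $b_L^2\log L/L\to0$. Then $\widehat V_L(0)\to\frac15$ almost surely, whereas $\mathrm{Var}(\theta|m=0)=\frac14$.* □

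Part (a) comes from a standard comparison of loss values, which needs the infimum of the expected loss to be finite. Part (b) shows what can happen otherwise. Its model satisfies every condition of Wei and Jiang except the lower bound on the variance.

We now define the new layer. Fix any constant $K\ge1$ and let

$$S(a)=\begin{cases}a,&1\le a\le K,\\ K\,[1+\log(a/K)],&a>K.\end{cases}$$

For each $k$ the net outputs a block $(a_k,\nu_k)$. When $a_k\ge1$, set

$$\beta_k=\nu_k/a_k,\qquad s_k=1/S(a_k). \tag{3}$$

When $a_k<1$, set $(\beta_k,s_k)=(0,1)$. The layer reports $\mu_k=\beta_k$ and $V_{kk}=s_k^2$. For $1\le a_k\le K$, this is the parameterization of Olsen (1978) by $1/s_k$ and $\mu_k/s_k$. The logarithmic part affects only standard deviations below $1/K$.

Unconstrained training can visit outputs with $a_k<1$, so we extend the loss to them. Put $\omega(a)=S(a)/a$ and $F(a)=\log S(a)$ for $a\ge1$. Put $\omega(a)=1$ and $F(a)=a-1$ for $a<1$. With $z_k=1$ in this subsection, define

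$$h(\gamma,\theta)=\sum_{k=1}^p\Big[\tfrac12\,\omega(a_k)^2(a_k\theta_k-\nu_k'z_k)^2-F(a_k)\Big],\qquad Q_L(\gamma)=L^{-1}\sum_{\ell=1}^Lh(\gamma(m^{(\ell)}),\theta^{(\ell)}). \tag{4}$$

If all $a_k\ge1$, then $2Q_L$ is exactly the loss (2).

Let $w_1^0,w_2^0,\dots$ be independent standard normal vectors in $\mathbb R^{r+1}$, independent of the training pairs. We consider three ways to train.

**(A) Global minimization.** Take any minimizer of (2) among the nets in $\mathcal F_L$ with all $a_k\ge1$ on $\mathcal M$. Any minimizer of $Q_L$ over all of $\mathcal F_L$ is also allowed.

**(B) Stationary points.** Fix sequences $J_L\to\infty$ and $\alpha_L\to0$. Take any net in $\mathcal F_L$ that has $w_j=w_j^0$ for $j\le J_L$ and whose output weights $v$ satisfy $\langle\nabla_vQ_L,\tilde v-v\rangle\ge-\alpha_L$ for all $\tilde v$ allowed by (1). The other hidden weights may depend on the training set in any way.

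**(C) One pass of SGD.** Write the net as $\gamma(m)=q_L^{-1/2}\sum_{j=1}^{q_L}v_j\psi(w_j'\tilde m)$, with no bounds on the weights. Start from $v_j=0$ and $w_j=w_j^0$. For $\ell=1,\dots,L$, take a gradient step of size $b_L^2/L$ on $h(\gamma(m^{(\ell)}),\theta^{(\ell)})$ in all the weights. Report the average of $(\mu,V)$ over the $L$ nets at which gradients were taken.

**Proposition 2.** *Suppose: (i) $\Theta$ is bounded; (ii) the net grows so that*

$$b_L\to\infty,\qquad b_L^8/q_L\to0,\qquad b_L^6\,q_L\log L/L\to0. \tag{5}$$

*Let $\widehat f_L$ use the layer (3) with diagonal $V$, and be trained by (A), (B) or (C). Then, for every $P$, we have $\|\widehat f_L-f^*\|\to0$ almost surely, where $f^*=[\mathbb E(\theta|m),\mathrm{Var}(\theta|m)]$.* □

In words, a single tuning rule works for every model with a bounded parameter space. Condition (5) includes Wei and Jiang's choice $q_L\propto\sqrt L$, $b_L\propto\log L$. Method (B) covers every local minimizer over the weights that are not held fixed, and its condition can be checked on the training set. Method (C) takes $O(q_LL)$ operations. Its proof uses only the first half of the hidden units, which move little on average. The hidden weights of the other half may follow any rule based on the pairs already seen.

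To see the intuition, let $p=1$ and let $\sigma$ be the posterior standard deviation at $m$. Consider an output $(a,\nu)$ and a reference output $(a^\circ,\nu^\circ)$ that has the correct mean. If we move the first toward the second, the expected loss falls at a rate of at least

$$\kappa(a)\Big[\Big(1-\frac{a^\circ}{a}\Big)\big(S(a)^2\sigma^2-1\big)+S(a)^2\big(\mu-\mathbb E(\theta|m)\big)^2\Big],\qquad \kappa(a)=\frac{aS'(a)}{S(a)}.$$

If $S(a^\circ)=1/\sigma$, this rate is positive unless the output is correct. If $\sigma=0$, no finite $a^\circ$ is correct, and the rate can be as low as about $-\kappa(a)$ for $a\gg a^\circ$. This negative term could offset errors at other values of $m$. The logarithm in $S$ makes $\kappa(a)\to0$, and so removes it.

The sign property above is an approximate form of the variational coherence of Zhou et al. (2017). The use of first-order conditions to avoid an integrable logarithm was suggested by Rakhmanov's theorem on orthogonal polynomials, in which positivity almost everywhere replaces Szegő's condition (see Máté et al., 1985).

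### 2.3 Learning covariances

Proposition 2 already yields the covariance matrix for every model with bounded $\Theta$. Apply it to the vector of averages $(\theta_j+\theta_k)/2$, $j\le k$, and call the estimated variances $\widehat U_{jk}$. Then $2\widehat U_{jk}-(\widehat U_{jj}+\widehat U_{kk})/2$ converges to $\mathrm{Cov}(\theta_j,\theta_k|m)$ in $\|\cdot\|$ almost surely.

To train a full matrix directly under (2), we use the regression form of the Cholesky decomposition (Pourahmadi, 1999). Let $z_k=(1,\theta_1,\dots,\theta_{k-1})'$ and $\nu_k\in\mathbb R^k$, and keep (3) and (4). Collect the first entries of the $\beta_k$ in a vector $c$, and their other entries in the rows of a strictly lower triangular matrix $B$. Set

$$\mu=(I-B)^{-1}c,\qquad V=(I-B)^{-1}\,\mathrm{diag}(s_k^2)\,(I-B')^{-1}. \tag{6}$$

Again $2Q_L$ equals (2) when all $a_k\ge1$. For reporting only, we truncate each $\mu_k$ to $[-1,1]$ and divide $V$ by $\max\{1,\mathrm{tr}(V)/p\}$. Under (C), this is done before averaging.

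**Proposition 3.** *Suppose conditions (i) and (ii) of Proposition 2 hold, and in addition: (iii) $\mathrm{Cov}(\theta_1,\dots,\theta_{p-1}|m)$ is nonsingular for $P$-almost every $m$. Let $\widehat f_L$ use the layer (3), (6), and be trained by (A), (B) or (C). Then $\|\widehat f_L-f^*\|\to0$ almost surely, where $f^*=[\mathbb E(\theta|m),\mathrm{Cov}(\theta|m)]$. Without (iii), there is a model in which some global minimizers are inconsistent.* □

The eigenvalues in (iii) may approach zero arbitrarily fast as $m$ varies, and the last parameter may be determined exactly.

# 3 Conclusion

With a suitable output layer, the Gaussian loss learns the posterior mean and variance of any bounded parameter, and it need not be minimized globally. The same layer learns the full covariance matrix under a nonsingularity condition.

The results have limits. They give no rate, and no rate can hold for all $P$ even for the mean (Györfi et al., 2002, Theorem 3.1). Convergence to a zero variance is slow, since a net in $\mathcal F_L$ cannot report a standard deviation below $1/S(b_L)$. As in Wei and Jiang, errors are averaged over $m$. We have not treated their general cross-entropy losses, and we have not tested the layer numerically.

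# A Appendix

We write $q=q_L$ and $b=b_L$, and use $\mathbb E_L$ for the average over the training set. The expectation $\mathbb E$ is over a new draw from $P$, with any trained net held fixed. Constants $C$ do not depend on $L$ and may change from line to line.

Besides the Hoeffding and Azuma inequalities, we use the theorem of Cybenko (1989): finite sums $\sum_ic_i\psi(w_i'\tilde m)$ are dense in the continuous functions on $\mathcal M$ under the sup norm. Pooling units extends it to vector-valued functions.

## A.1 Properties of the output layer

For $a\ge1$, we have $\kappa(a)=aS'(a)/S(a)=\min\{1,K/S(a)\}$. We need four facts.

**(F1)** $S$ is an increasing bijection of $[1,\infty)$. The functions $\omega$ and $\kappa$ are nonincreasing and at most 1, and $\kappa(a)\to0$ as $a\to\infty$. The function $\kappa S^2=\min\{S^2,KS\}$ is nondecreasing and at least 1.

**(F2)** $\omega^2\le2\kappa$. This is clear for $a\le K$. For $a=Ke^x$ with $x>0$, we have $\omega^2/\kappa=(1+x)^3e^{-2x}\le(3/2)^3e^{-1}<2$.

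**(F3)** For $a,a'\ge1$ and $\tau=S(a)/S(a')$,

$$(1-a'/a)(\tau^2-1)\ge(\tau-1)^2.$$

Indeed, if $a\ge a'$, then $\tau\ge1$ and $a'/a\le1/\tau$. If $a\le a'$, both inequalities reverse. In either case the left side is at least $(1-1/\tau)(\tau^2-1)=(\tau-1)^2(1+1/\tau)$.

**(F4)** The derivatives $\omega'$ and $F'$ are bounded and Lipschitz on $\mathbb R$, including at $1$ and $K$. So for $R\ge1$, on $\{|\gamma|\le R\}$ and uniformly in $\theta$, the gradient $\nabla_\gamma h$ is bounded by $CR^2$ and has Lipschitz constant at most $CR^2$.

## A.2 Proofs

The four lemmas hold for both choices of $z_k$ and assume no nonsingularity. Define

$$\beta_k^*(m)=\mathbb E(z_kz_k'|m)^+\,\mathbb E(z_k\theta_k|m),\qquad \xi_k=\theta_k-\beta_k^{*\prime}z_k,\qquad \sigma_k(m)^2=\mathbb E(\xi_k^2|m),$$

where $+$ denotes the pseudoinverse. For a coefficient vector in block $k$, let $|\beta|_m^2=\mathbb E[(\beta'z_k)^2|m]$. Since $\beta_k^{*\prime}z_k$ is a conditional projection of $\theta_k$, we have $\mathbb E(\xi_kz_k|m)=0$, $\sigma_k\le\frac12$ and $|\beta_k^*|_m\le\frac12$.

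We measure the error of a function $\gamma$ by

$$\mathcal E(\gamma)=\sum_k\mathbb E(d_k),\qquad d_k=\min\{s_k^{-2},K/s_k\}\,\big[\,|\beta_k-\beta_k^*|_m^2+(s_k-\sigma_k)^2\big].$$

The weight in $d_k$ is at least 1. We bound $\mathcal E$ through the directional derivative

$$D(\gamma,\gamma^\circ)=\nabla_\gamma h(\gamma(m),\theta)'\,[\gamma(m)-\gamma^\circ(m)]=\sum_kD_k,$$

where $D_k$ is the contribution of block $k$. The first lemma is the main step. It concerns one block, so we drop the index $k$.

**Lemma 1.** *Fix $m$ and $H\ge2$. Let $a^*=S^{-1}(1/\sigma)$, with $a^*=\infty$ if $\sigma=0$, and let $\bar a=\min\{a^*,H\}$. For any outputs $(a,\nu)$ and $(a^\circ,\nu^\circ)$ with $a^\circ\ge1$,*

$$D\ge-1-(a^\circ\theta-\nu^{\circ\prime}z)^2, \tag{7}$$

$$\tfrac12d\le\mathbb E(D|m)+|\nu^\circ-a^\circ\beta^*|_m^2+K|a^\circ-\bar a|+2\kappa(H). \tag{8}$$

*Proof.* Note that $\bar a\ge2$, because $a^*\ge1/\sigma\ge2$. Write

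$$y=a\theta-\nu'z,\qquad y^\circ=a^\circ\theta-\nu^{\circ\prime}z,\qquad \Delta=|\nu^\circ-a^\circ\beta^*|_m.$$

*Case $a<1$.* Here $D=y(y-y^\circ)+(a^\circ-a)\ge-(y^\circ)^2/4$, which gives (7). We have $y=a\xi-(\nu-a\beta^*)'z$, and likewise for $y^\circ$. Orthogonality and the Cauchy–Schwarz inequality give

$$\mathbb E[y(y-y^\circ)|m]\ge a(a-a^\circ)\sigma^2-\Delta^2/4.$$

Therefore

$$\mathbb E(D|m)+\Delta^2\ge(a^\circ-a)(1-a\sigma^2)\ge\tfrac34(a^\circ-1)\ge\tfrac34-K|a^\circ-\bar a|.$$

Since $(\beta,s)=(0,1)$, we have $d/2\le5/8$. This proves (8).

*Case $a\ge1$.* Evaluate $S,\omega,\kappa$ at $a$, and put $\rho=a^\circ/a$. Differentiating (4), with $a\omega'=(\kappa-1)\omega$ and $aF'=\kappa$, gives

$$D=[\kappa+\rho(1-\kappa)]\,\omega^2y^2-\omega^2yy^\circ-\kappa(1-\rho). \tag{9}$$

Hence $D\ge-\omega^2(y^\circ)^2/(4\kappa)-1$, and (F2) gives (7).

Let $t=S\sigma$ and $u=|\beta-\beta^*|_m$. Then $d=\kappa S^2u^2+\kappa(t-1)^2$. Since $\omega y=S[\xi-(\beta-\beta^*)'z]$,

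$$\mathbb E(\omega^2y^2|m)=t^2+S^2u^2,\qquad \mathbb E(\omega^2yy^\circ|m)\le\rho t^2+\omega Su\Delta.$$

By (F2), $\omega Su\Delta\le\frac12\kappa S^2u^2+\Delta^2$. Substitute these into (9), and drop the nonnegative term $\rho(1-\kappa)S^2u^2$. We obtain

$$\mathbb E(D|m)\ge G(a^\circ)+\tfrac12\kappa S^2u^2-\Delta^2,\qquad G(x)=\kappa\,(1-x/a)(t^2-1).$$

The function $G$ is affine, with $|G'|=\kappa|t^2-1|/a\le\kappa S^2/a\le K$. It remains to show

$$G(\bar a)\ge\tfrac12\kappa(t-1)^2-2\kappa(H). \tag{10}$$

If $a^*\le H$, then $\bar a=a^*$, and (10) follows from (F3) with $a'=a^*$. Otherwise $\bar a=H$, and there are three ranges for $a$.

- If $a\ge a^*$, then $t\ge1$. So $G(H)\ge G(a^*)\ge\kappa(t-1)^2$ by (F3).
- If $H<a<a^*$, then $0\le t<1$ and $\kappa\le\kappa(H)$. So $G(H)\ge-\kappa(H)$ and $\kappa(t-1)^2\le\kappa(H)$.
- If $a\le H$, let $\tau=S(a)/S(H)$, so that $0\le t\le\tau\le1$. By (F3),
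$$G(H)\ge\kappa(H/a-1)(1-\tau^2)\ge\kappa(1-\tau)^2\ge\tfrac12\kappa(1-t)^2-\kappa\tau^2.$$
Here $\kappa\tau^2\le\kappa(H)$, because $\kappa S^2$ is nondecreasing.

Each range gives (10). □

Call a bounded Borel function $\gamma^\circ$ on $\mathcal M$ a *$\delta$-reference* if all its coordinates $a_k^\circ$ are at least $3/2$ and

$$\tfrac12\mathcal E(\gamma)\le\mathbb E\,D(\gamma,\gamma^\circ)+\delta\quad\text{for every bounded Borel }\gamma. \tag{11}$$

**Lemma 2.** *For each $\delta>0$ there are a finite net $\gamma^\circ=\sum_{i=1}^Jc_i\psi(\bar w_i'\tilde m)$ and an $\epsilon>0$ such that every Borel function within sup distance $\epsilon$ of $\gamma^\circ$ is a $\delta$-reference.*

*Proof.* Choose $H\ge2$ with $2p\kappa(H)\le\delta/2$. For a function $g$ with blocks $(a_k,\nu_k)$, put

$$A(g)=\sum_k\mathbb E\big[\,|\nu_k-a_k\beta_k^*|_m^2+K|a_k-\bar a_k|\,\big].$$

By (8), a bounded $g$ is a $\delta$-reference if all $a_k\ge3/2$ and $A(g)<\delta/2$. The seminorm $(a,\nu)\mapsto|\nu-a\beta_k^*|_m$ is bounded by $C|(a,\nu)|$ uniformly in $m$. So $A$ is continuous in $\|\cdot\|$.

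The bounded function with blocks $(\bar a_k,\ \bar a_k\beta_k^*\,\mathbb I\{|\beta_k^*|\le M\})$ has $A\le H^2\sum_kP(|\beta_k^*|>M)$. This is below $\delta/2$ for large $M$. Approximate that function in $\|\cdot\|$ by a continuous one, and replace each $a_k$ by $\max\{a_k,2\}$. The replacement does not increase the distance, as $\bar a_k\ge2$.

We thus obtain a continuous $g$ with $a_k\ge2$ and $A(g)<\delta/2$. All Borel functions in some open sup-norm ball around $g$ are $\delta$-references. By Cybenko's theorem, this ball contains a finite net. □

**Lemma 3.** *Let $q,b\le L$. Suppose that $\varphi_L(g,g',\theta)$ is bounded by $M_L$, and is $M_L$-Lipschitz in $(g,g')$, on $[-b,b]^{2N}\times\Theta$. Then almost surely, for all large $L$,*

$$\sup_{\gamma,\gamma'\in\mathcal F_L}\big|(\mathbb E_L-\mathbb E)\,\varphi_L(\gamma(m),\gamma'(m),\theta)\big|\le CM_L\sqrt{q\log L/L}.$$

*Proof.* A net in $\mathcal F_L$ has at most $Cq$ weights, each in $[-L^2,L^2]$. If the weights of two such nets differ by at most $L^{-2}$ each, their outputs differ by at most $C(q+b)L^{-2}\le C/L$. So $\mathcal F_L$ has a subset of at most $\exp(Cq\log L)$ nets that approximates every member within $C/L$.

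By Hoeffding's inequality and a union bound, the claim holds for all pairs from this subset with probability at least $1-L^{-2}$. Passing to general pairs adds at most $CM_L/L$. The Borel–Cantelli lemma completes the proof. □

**Lemma 4.** *Assume (5). Under (A) or (B), the trained net satisfies $\mathcal E(\widehat\gamma_L)\to0$ almost surely. Under (C), the iterates satisfy $L^{-1}\sum_{\ell=1}^L\mathcal E(\gamma_\ell)\to0$ almost surely.*

*Proof.* Fix $\delta>0$, and take $\gamma^\circ$ and $\epsilon$ from Lemma 2. We show that in each case the upper limit is at most $2\delta$ almost surely. Letting $\delta\to0$ along a sequence then proves the lemma.

After merging equal units, we may assume that the $\bar w_i$ are distinct. Choose disjoint open balls $O_i\ni\bar w_i$ so small that

$$\sum_i|c_i|\sup_{w\in O_i,\ m\in\mathcal M}|\psi(w'\tilde m)-\psi(\bar w_i'\tilde m)|\le\epsilon/2. \tag{12}$$

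By (F4), Lemma 3 applies to $D$ with $M_L=Cb^3$, and its bound tends to zero by (5). For (A) and (B), it is therefore enough, by (11), to find $\delta$-references $\gamma_L^\circ\in\mathcal F_L$ with $\limsup_L\mathbb E_LD(\widehat\gamma_L,\gamma_L^\circ)\le0$.

*Method (A).* Let $\lambda=q^{-1/2}$ and $W=\sum_i|\bar w_i|_1$. Modify $\widehat\gamma_L$ in four steps.

1. Multiply all output weights by $1-\lambda$.
2. Delete the $J$ hidden units with the smallest $|v_j|_1$. Since $\sum_j|v_j|_1\le Nb$, the output changes by at most $JNb/q$.
3. Multiply the remaining hidden weights by $1-W/(qb)$. Since $|x\psi'(x)|\le1$, each unit changes by at most $-\log(1-W/(qb))$. The output changes by at most $C/q$.
4. Insert the $J$ units of $\gamma^\circ$, with output weights $\lambda c_i$.

For large $L$, the resulting net $\tilde\gamma$ satisfies (1). It lies within sup distance $Cb/q$ of $(1-\lambda)\widehat\gamma_L+\lambda\gamma^\circ$. If $\widehat\gamma_L$ has all $a_k\ge1$, then $\tilde\gamma$ has all $a_k\ge1+\lambda/2-Cb/q\ge1$. So $\tilde\gamma$ is feasible in either version of (A). By minimality and (F4),

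$$0\le Q_L(\tilde\gamma)-Q_L(\widehat\gamma_L)\le-\lambda\,\mathbb E_LD(\widehat\gamma_L,\gamma^\circ)+C\lambda^2b^4+Cb^3/q.$$

Thus $\mathbb E_LD(\widehat\gamma_L,\gamma^\circ)\le Cb^4/\sqrt q\to0$. Since $\gamma^\circ\in\mathcal F_L$ for large $L$, we may take $\gamma_L^\circ=\gamma^\circ$.

*Method (B).* Almost surely, for large $L$, each $O_i$ contains some $w_j^0$ with $j\le J_L$. Keep the hidden weights of $\widehat\gamma_L$. For each $i$, give one such unit the output weight $c_i$, and set all other output weights to zero. For large $L$ this defines a net $\gamma_L^\circ\in\mathcal F_L$, which is a $\delta$-reference by (12). The stationarity condition gives $\mathbb E_LD(\widehat\gamma_L,\gamma_L^\circ)\le\alpha_L$.

*Method (C).* We use the standard online gradient bound (Zinkevich, 2003). The reference is built from the initial weights, as in Ji et al. (2021), and ignores part of the net, as in Shamir (2018).

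Put $T=b^2$ and $\eta=T/L$. Let $I_i=\{j\le q/2:w_j^0\in O_i\}$. Almost surely, each $\#I_i/q$ has a positive limit. Condition on initial weights for which this holds. Set $v_j^\circ=\sqrt q\,c_i/\#I_i$ for $j\in I_i$, and $v_j^\circ=0$ for all other $j$. Then $|v^\circ|\le C$ for large $L$.

Let $\gamma_\ell$ be the net before step $\ell$, and let $v^{[\ell]}$ be its matrix of output weights. Let $\gamma_\ell^\circ$ have the same hidden weights as $\gamma_\ell$ and the output weights $v^\circ$. By (12), $\gamma_1^\circ$ is within $\epsilon/2$ of $\gamma^\circ$. Let $g_\ell$ and $D^{(\ell)}$ be the values of $\nabla_\gamma h(\gamma_\ell(m),\theta)$ and $D(\gamma_\ell,\gamma_\ell^\circ)$ at the $\ell$-th training pair. The vector $(q^{-1/2}\psi(w_j'\tilde m))_{j\le q}$ has norm at most 1, so

$$|v^{[\ell+1]}-v^\circ|^2\le|v^{[\ell]}-v^\circ|^2-2\eta D^{(\ell)}+\eta^2|g_\ell|^2. \tag{13}$$

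By (7), there is a constant $C_0>0$ such that $D\ge-C_0$ whenever its second argument is within $\epsilon$ of $\gamma^\circ$. We claim that, for large $L$, every training set and every $\ell\le L$,

$$|v^{[\ell]}-v^\circ|^2\le(2C_0+2)T,\qquad \sup_{\mathcal M}|\gamma_\ell^\circ-\gamma^\circ|\le\epsilon. \tag{14}$$

The claim holds for $\ell=1$ once $T\ge|v^\circ|^2$. Suppose it holds up to $\ell$. Then for $i\le\ell$ we have $|\gamma_i|\le|v^{[i]}|\le C\sqrt T$, and hence $|g_i|\le CT$ by (F4). Summing (13) gives

$$|v^{[\ell+1]}-v^\circ|^2\le|v^\circ|^2+2C_0T+CT^4/L\le(2C_0+2)T,$$

because $T^3/L\to0$.

For the second part of (14), note that step $i$ moves each $w_j$ with $j\le q/2$ by at most $C\eta q^{-1/2}|g_i||v_j^{[i]}|$. Over $\ell$ steps, the matrix of these hidden weights therefore moves by at most $CT^{5/2}q^{-1/2}$. By the Cauchy–Schwarz inequality,

$$\sup_{\mathcal M}|\gamma_{\ell+1}^\circ-\gamma_1^\circ|\le C|v^\circ|\,T^{5/2}/q\le Cb^5/q\le\epsilon/2.$$

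This completes the induction.

Now sum (13) over all steps and divide by $2T$:

$$L^{-1}\sum_\ell D^{(\ell)}\le C/T+CT^3/L\to0.$$

The nets $\gamma_\ell$ and $\gamma_\ell^\circ$ depend only on earlier pairs. So the variables $D^{(\ell)}-\mathbb E\,D(\gamma_\ell,\gamma_\ell^\circ)$ are martingale differences, and they are bounded by $Cb^3$. By Azuma's inequality and the Borel–Cantelli lemma, their average is $O(b^3\sqrt{\log L/L})=o(1)$ almost surely. By (14), each $\gamma_\ell^\circ$ is a $\delta$-reference. Averaging (11) gives $\limsup_LL^{-1}\sum_\ell\mathcal E(\gamma_\ell)\le2\delta$. □

*Proof of* **Proposition 1**, part (a). Take $z_k=1$, so that $\beta_k^*$ and $\sigma_k^2$ are the posterior mean and variance. Let $R(\gamma)$ be the expected loss, and let $R^*=\sum_k(1+\mathbb E\log\sigma_k^2)$, which is finite. With $\chi(x)=x-1-\log x\ge0$,

$$R(\gamma)-R^*=\sum_k\mathbb E\big[e^{-\zeta_k}(\mu_k-\beta_k^*)^2+\chi(\sigma_k^2e^{-\zeta_k})\big]. \tag{15}$$

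For $\delta>0$, the bounded function with blocks $(\beta_k^*,\log(\sigma_k^2+\delta))$ has expected loss at most $\sum_k[1+\mathbb E\log(\sigma_k^2+\delta)]$. This decreases to $R^*$ as $\delta\to0$. By density of continuous functions and Cybenko's theorem, that function is the limit in $P$-probability of a uniformly bounded sequence of finite nets. So the infimum of $R$ over finite nets is $R^*$.

Each finite net lies in $\mathcal F_L$ for large $L$. Lemma 3 with $M_L=Cb^2e^b$ then gives $R(\widehat\gamma_L)\to R^*$ almost surely. On this event, (15) shows that $e^{\zeta_k}\to\sigma_k^2$, and then that $\mu_k\to\beta_k^*$, in $P$-probability. After truncation, bounded convergence gives convergence in $\|\cdot\|$.

Part (b). A monotone function $g$ with values in $[0,1]$ satisfies $|g(0)-g(-1)-g(1)|\le1$. Every hidden unit, and the constant 1, is such a function. Hence every net in $\mathcal F_L$ satisfies

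$$\zeta(-1)+\zeta(1)\ge\zeta(0)-b.$$

Almost surely, the sample frequencies of $m=-1,0,1$ are within $O(\sqrt{\log L/L})=o(1/b)$ of $\frac16,\frac23,\frac16$. Also, $c_L=\min_x\mathbb E_L[(\theta-x)^2\,\mathbb I\{m=0\}]\to\frac16$. Since $|\zeta|\le b$, the loss (2) of every net in $\mathcal F_L$ is at least

$$-b/6+\tfrac56\zeta(0)+c_Le^{-\zeta(0)}-o(1), \tag{16}$$

with the $o(1)$ term uniform over nets.

Let $\zeta_0=\log\frac15$ and $M=qb/6$. Consider the net with $\mu\equiv0$ and

$$\zeta(m)=\zeta_0-\tfrac12(b+\zeta_0)\big[\psi(M(2m-1))+\psi(M(-2m-1))\big].$$

It satisfies (1) for large $L$. Since $be^{-M}\to0$, it has $\zeta(0)=\zeta_0+o(1)$ and $\zeta(\pm1)=(\zeta_0-b)/2+o(1)$. Its loss is

$$-b/6+\tfrac56\zeta_0+\tfrac16e^{-\zeta_0}+o(1).$$

Comparison with (16) shows that $\widehat\zeta_L(0)$ is bounded, and that each of its limit points minimizes $\frac56x+\frac16e^{-x}$. The only minimizer is $\zeta_0$. So $\widehat V_L(0)\to\frac15$. □

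*Proof of* **Proposition 2**. Let $f_\gamma$ be the function reported for the net $\gamma$. With $z_k=1$, we have $|\beta_k-\beta_k^*|_m=|\mu_k-\mathbb E(\theta_k|m)|$ and $\sigma_k^2=\mathrm{Var}(\theta_k|m)$. Also, $|s_k^2-\sigma_k^2|\le\frac32|s_k-\sigma_k|$. Therefore $\|f_\gamma-f^*\|^2\le\frac94\mathcal E(\gamma)$. Lemma 4 gives the result for (A) and (B). For (C), use in addition the convexity of $\|\cdot\|^2$. □

*Proof of* **Proposition 3**. We first show that $\mathcal E(\gamma_i)\to0$ implies $\|f_{\gamma_i}-f^*\|\to0$, for any sequence $\gamma_i$. By (iii), each $\mathbb E(z_kz_k'|m)$ is positive definite for almost every $m$. So $\mathcal E(\gamma_i)\to0$ implies $(\beta_k,s_k)\to(\beta_k^*,\sigma_k)$ in $P$-probability.

Given $m$, the residuals $\xi_k$ have mean zero. They are also uncorrelated, since $\xi_j$ is a linear function of $z_k$ for $j<k$. Hence (6), evaluated at $(\beta_k^*,\sigma_k)$, equals $f^*$. The map (6) followed by truncation is continuous and bounded, and the truncation leaves $f^*$ unchanged. Bounded convergence proves the implication.

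It follows that for each $\delta>0$ there is a $\delta'>0$ such that $\mathcal E(\gamma)\le\delta'$ implies $\|f_\gamma-f^*\|^2\le\delta$. Since the reported functions are uniformly bounded,

$$\|f_\gamma-f^*\|^2\le\delta+C\,\mathcal E(\gamma)/\delta'\quad\text{for all }\gamma.$$

Lemma 4, with convexity in case (C), proves the convergence.

For the last claim, let $\theta$ be uniform on $\{0\}\times[-\frac12,\frac12]$ and let $m\equiv0$. The second entry of $\nu_2$ multiplies $\theta_1=0$, so it does not enter the loss. In any minimizer, replace this output by the constant $b$. The result is still a minimizer.

By Lemma 4, $s_2\to12^{-1/2}$, so $a_2$ has a finite limit greater than 1. Also, $1/S(b)\le s_1\le1$. Before truncation, $V_{11}\le1$ and $V_{22}\ge b^2/[a_2S(b)]^2\to\infty$. The reported $V_{22}$ therefore tends to $2$, whereas the posterior variance is $1/12$. □
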